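# Compensated Trimming: Estimating the Probability that a Task Tree Misses Its Deadline in Randomized Time Sublinear in $1/\varepsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a plan meets a deadline is usually estimated either by sampling or by trimming intermediate random variables to a small support. On task trees, both methods take time of order $\varepsilon^{-2}$ or more to reach error $\varepsilon$, and even an optimally trimmed distribution may need order $1/\varepsilon$ entries. We get below this barrier by trimming first and then sampling the errors that the trimming made. For independent durations given as finite tables, and any fixed $\delta>0$, our randomized algorithm estimates the probability that a task tree misses a given deadline, to relative error $\varepsilon$, in expected time $\varepsilon^{-2/3-\delta}$ times a polynomial in the input size. The same bound holds for precedence networks given with an ordering of logarithmic frontier. For counting knapsack solutions, the dependence on the error becomes $\varepsilon^{-2/3}$ up to logarithms. A deterministic variant, with a different trimming step, gives one-sided guarantees for every precedence network with $n$ tasks in time $\exp(O(n^{1/3}\log^2(n/\varepsilon)))$ times a polynomial in the input size.

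## 1 Introduction

Many questions about plans with uncertain durations come down to one number, the probability $p=\Pr(Z>T)$ that the makespan $Z$ exceeds a deadline $T$. Unless stated otherwise, we assume that durations are independent and are given as finite tables of rational values and probabilities. Computing $p$ exactly is #P-hard (Hagstrom 1988), so we ask how much time a given accuracy costs.

For hierarchical plans, Cohen, Shimony, and Weiss (2015) propagate distributions up the task tree and trim each one to $m$ values, much as a numerical computation rounds its intermediate results. Cohen, Grinshpoun, and Weiss (2018) find the best possible one-sided trimming. Even that trimming can leave an error of order $1/m$, and adding two trimmed variables takes $m^2$ steps. Sampling $K$ scenarios leaves an error of order $1/\sqrt K$. In their experiments, neither method was uniformly better.

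We take the analogy with rounding one step further. Compensated summation (Kahan 1965) keeps the rounding errors and adds them back. For a random variable, the rounding error is a function: the difference between the distribution functions before and after trimming. The error of the whole computation is the sum of the expected values of these functions, each evaluated at the random slack left by the rest of the plan. The functions have magnitude about $1/m$, so $K$ samples estimate the correction to within about $1/(m\sqrt K)$. If the work is about $m+K$, then $m=K=\varepsilon^{-2/3}$ suffices.

The difficulty is to keep the work nearly linear in $m$. The error function at a node that adds two trimmed variables can have $m^2$ pieces. We therefore never add two large tables. Instead, we read the plan one task at a time and keep the *joint* distribution of a logarithmic number of completion times. This requires a trimming operator for random vectors that is fast, unbiased, and accurate in the tails, with an overhead that is only singly exponential in the dimension.

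Writing $|I|$ for the input length, we prove the following.

1. **Task trees and narrow networks.** For each fixed $\delta>0$, a randomized algorithm estimates $p$ to relative error $\varepsilon$ in expected time $|I|^{O_\delta(1)}\varepsilon^{-2/3-\delta}$. It applies to all task trees, to networks given with an ordering of logarithmic frontier, and to sequences that consume logarithmically many resources (Corollary 9). The probability of meeting the deadline is obtained to additive error $\varepsilon$.
2. **Knapsack.** The number of solutions of a knapsack constraint with $n$ items can be estimated to relative error $\varepsilon$ by a randomized algorithm using $n^3\varepsilon^{-2/3}\operatorname{polylog}(n/\varepsilon)$ expected operations.
3. **Arbitrary networks.** A deterministic algorithm computes a one-sided $\varepsilon$-approximation of the makespan of any precedence network with $n$ tasks in time $|I|^{O(1)}\exp(O(n^{1/3}\log^2(n/\varepsilon)))$ (Theorem 11).

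To our knowledge, no earlier scheme for task trees, or even for knapsack counting, is polynomial in the input and sublinear in $1/\varepsilon$. We do not prove that the exponent $2/3$ is optimal.

Section 2 describes the plans and puts them in a common form. Section 3 presents and analyzes the algorithms. Section 4 compares them with other approaches and gives limits on further improvement. Section 5 discusses related work.

## 2 Motivating Examples: Task Trees, Networks and Resources

A *task tree* has a task with a nonnegative random duration at each leaf. A sequence node adds the durations of its children, and a parallel node takes their maximum. We may assume that the tree is binary.

A *precedence network* is a directed acyclic graph of such tasks. A task starts when its last predecessor finishes, or at time $0$ if it has none. The *frontier* of a topological ordering is the maximum, over $j$, of the number of tasks among the first $j$ that have an arc to a task after the $j$th.

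A *sequence with $w$ resources* assigns each task a random consumption vector in $\mathbb Q^w$. Different tasks are independent, but the coordinates of one vector need not be. The plan fails if the total consumption of some resource $i$ exceeds its budget $T_i$.

To treat these models together, define for $x,y\in\mathbb R^w$ and $A\in\mathbb R^{w\times w}$

$$(xA)_k=\max_i(x_i+A_{ik}),\qquad (Ay)_i=\max_k(A_{ik}+y_k),\qquad x\cdot y=\max_i(x_i+y_i).$$

Then $(xA)\cdot y=x\cdot(Ay)$.

**Definition 1.** A *chain* of length $n$ and width $w$ is a list of independent random $w\times w$ matrices $A_1,\dots,A_n$. Each is given by its finitely many rational values and their positive rational probabilities. The *makespan* is $Z=(\mathbf 0A_1\cdots A_n)\cdot\mathbf 0$. We write $N$ for the total number of listed matrices. We write $B$ for the least positive integer such that every outcome of $(A_1,\dots,A_n)$ has probability at least $2^{-B}$.

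Both $N$ and $B$ are bounded by the input length.

**Lemma 1.** *The following plans with $n$ tasks can be converted in polynomial time to chains of length $O(n)$ with the same failure probability:*

*(a) a sequence with $w$ resources, to width $w$;*

*(b) a network with an ordering of frontier $f$, to width $f+2$;*

*(c) a task tree, to width $\lfloor\log_2n\rfloor+2$.*

*In (b) and (c), the makespan itself is preserved.*

*Proof.* We first allow entries $-\infty$. View the coordinates as registers $R_0,R_1,\dots$, all initially $0$. A matrix can simultaneously replace each register by a maximum of terms of the form "register plus constant."

(a) Use diagonal matrices to add the consumption vectors, and one more to subtract the budgets. Failure is the event $Z>0$.

(b) Keep one register at $0$, one for the latest finishing time so far, and one for each task on the frontier. The finishing time of the next task is its duration plus a maximum of registers, so each task needs one matrix.

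(c) We compile a subtree $v$ and indices $a<b$ into a program $P(v,a,b)$. This program sets $R_b$ to $R_a$ plus the duration of $v$, and changes no register below $b$. A leaf needs one matrix. Otherwise, let $v_1,v_2$ be the children, with $v_2$ having no more leaves than $v_1$. Run $P(v_1,a,b)$ and continue as follows.

- At a sequence node, run $P(v_2,b,b+1)$ and set $R_b\leftarrow R_{b+1}$.
- At a parallel node, run $P(v_2,a,b+1)$ and set $R_b\leftarrow\max(R_b,R_{b+1})$.

The index $b$ increases only when the number of leaves is at least halved. Hence $P(\text{root},0,1)$ uses at most $\lfloor\log_2n\rfloor+2$ registers.

In (b) and (c), durations are nonnegative, so no register exceeds the makespan, and at the end one register equals it.

It remains to remove $-\infty$. The value $Z$ is the maximum of $\sum_j(A_j)_{i_{j-1}i_j}$ over all index sequences, and it is finite. Let $S$ be the sum of the absolute values of all finite entries. Replacing $-\infty$ by $-2S-1$ does not change this maximum. □

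## 3 Compensated Trimming of Random Vectors

We state the problem, construct a trimming operator, and use it in the main algorithm. The section ends with the deterministic variant.

### Problem Statement

Given a chain, a rational deadline $T$ and $\varepsilon\in(0,1/2]$, we want to estimate $p=\Pr(Z>T)$ to within $\varepsilon p$. An *operation* is an arithmetic step, a comparison, or a coin flip with rational bias.

**Definition 2.** A *table* $\mu$ is a finite list of points of $\mathbb R^w$ with positive weights. Its length is $|\mu|$, and its *mass* is the sum of the weights, which need not be one. Its *tail* is

$$H_\mu(t)=\mu\{x: x_i>t_i\text{ for some }i\},\qquad t\in\mathbb R^w.$$

A table $\mu'$ is an *$\eta$-approximation* of $\mu$ if $|H_{\mu'}(t)-H_\mu(t)|\le\eta H_\mu(t)$ for all $t$.

For sufficiently negative $t$ the tail equals the mass, so bounds on tails also bound masses.

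**Definition 3.** For tables $\mu$ and $\nu$, let $\langle\mu,\nu\rangle$ be the sum of $\mu(x)\nu(y)$ over the pairs of entries with $x\cdot y>T$. The table $\mu A_j$ lists the points $xA$ with weights $\mu(x)\Pr(A_j=A)$. The table $A_j\nu$ is defined in the same way from the points $Ay$.

These definitions give

$$\langle\mu,\nu\rangle=\sum_y\nu(y)H_\mu(T\mathbf 1-y)=\sum_x\mu(x)H_\nu(T\mathbf 1-x),\tag{1}$$

$$\langle\mu A_j,\nu\rangle=\langle\mu,A_j\nu\rangle.\tag{2}$$

Let $\pi_j$ be the law of $\mathbf 0A_1\cdots A_j$, and let $\nu_j$ be the law of $A_{j+1}\cdots A_n\mathbf 0$. Thus $\pi_0$ and $\nu_n$ are unit masses at $\mathbf 0$, and $p=\langle\pi_j,\nu_j\rangle$ for every $j$.

**Definition 4.** A *forward sweep* with tolerance $\eta<1$ starts from $\mu_0=\pi_0$. For $j=1,\dots,n$, it forms $\lambda_j=\mu_{j-1}A_j$ and replaces it by an $\eta$-approximation $\mu_j$. A *backward sweep* starts from $\tilde\nu_n=\nu_n$ and lets $\tilde\nu_{j-1}$ be an $\eta$-approximation of $A_j\tilde\nu_j$.

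**Lemma 2.** *For every deadline and all tables $\mu,\nu$, sweeps with tolerance $\eta$ satisfy*

$$(1-\eta)^j\langle\pi_j,\nu\rangle\le\langle\mu_j,\nu\rangle\le(1+\eta)^j\langle\pi_j,\nu\rangle,\tag{3}$$

$$\langle\mu,\tilde\nu_j\rangle\le(1+\eta)^{n-j}\langle\mu,\nu_j\rangle,\tag{4}$$

$$p=\langle\mu_n,\nu_n\rangle+\sum_{j=1}^n\big(\langle\lambda_j,\nu_j\rangle-\langle\mu_j,\nu_j\rangle\big).\tag{5}$$

*Proof.* By (1), (2) and induction,

$$\langle\mu_j,\nu\rangle\le(1+\eta)\langle\mu_{j-1},A_j\nu\rangle\le(1+\eta)^j\langle\pi_{j-1},A_j\nu\rangle=(1+\eta)^j\langle\pi_j,\nu\rangle.$$

The lower bound and (4) follow in the same way. By (2), $\langle\lambda_j,\nu_j\rangle=\langle\mu_{j-1},\nu_{j-1}\rangle$. The right side of (5) therefore telescopes to $\langle\mu_0,\nu_0\rangle=p$. □

Identity (5) holds for any choice of the tables $\mu_j$, accurate or not.

**Example 1.** Take $w=1$ and $T=3$, with $A_1$ uniform on $\{1,2,3,4\}$ and $A_2$ uniform on $\{0,1\}$. Then $p=3/8$. Suppose that $\mu_1$ gives weight $1/2$ to each of $1$ and $3$, and that nothing else is trimmed. The trimmed estimate is $1/4$. The error $H_{\lambda_1}-H_{\mu_1}$ at the slack $3-A_2$ is $1/4$ or $0$ with equal probability, and its mean supplies the missing $1/8$. One corrected sample is off by $1/8$, whereas one plain simulation is off by at least $3/8$.

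### The VecTrim Algorithm

We first reduce relative error to additive error. The *rarity* of an entry $x$ of $\mu$ is

$$\rho(x)=\min_i\mu\{x':x'_i\ge x_i\}.$$

It lies between the weight of $x$ and the mass of $\mu$. For an integer $k$, the *group* $\mu^k$ consists of the entries with $2^{k-1}<\rho(x)\le2^k$.

**Lemma 3.** *The mass of $\mu^k$ is at most $w2^k$. Suppose that each $\mu^k$ is replaced by a table on a subset of its points, whose tail differs from that of $\mu^k$ by at most $\eta2^k/4$ everywhere. Then the union of the new tables is an $\eta$-approximation of $\mu$.*

*Proof.* Fix $i$, and consider the entries $x$ with $\mu\{x':x'_i\ge x_i\}\le2^k$. Applying this inequality to the one with the least $x_i$ shows that together they have mass at most $2^k$. Summing over $i$ gives the first claim.

Now fix $t$. If every point of $\mu^k$ satisfies $x\le t$, the old and new tails of this group both vanish at $t$. Otherwise some $x$ in the group has $x_i>t_i$, and then $H_\mu(t)\ge\rho(x)>2^{k-1}$. The sum of $2^k$ over such $k$ is at most $4H_\mu(t)$. □

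Next we decompose the sets $\{x\le t\}$ by a range tree (Bentley 1980). Fix an integer $\ell\ge w$ such that all tables have length at most $2^\ell$, and put

$$\Gamma=\sum_{i=0}^w\binom\ell i.$$

For $0<\alpha\le1$, the binomial theorem gives

$$\Gamma\le\alpha^{-w}(1+\alpha)^\ell.\tag{6}$$

Also, $w<\Gamma\le(\ell+1)^w$.

**Lemma 4.** *Given a list of $s\le2^\ell$ points, one can construct in $O(s\ell\Gamma)$ operations a family of sublists, called* cells, *with two properties. Each entry lies in at most $\Gamma$ cells. For each $t$, the entries with $x\le t$ form a disjoint union of at most $\Gamma$ cells, which can be found in $O(\ell\Gamma)$ operations.*

*Proof.* A node $(P,i)$ handles the constraints on coordinates $1,\dots,i$ for a sublist $P$. The root holds the whole list and has $i=w$. If $i=0$ or $|P|=1$, the node is a leaf and $P$ is a cell. Otherwise, split $P$ by coordinate $i$ into a lower half $P^-$ and an upper half $P^+$, breaking ties arbitrarily. The children are $(P^-,i)$, $(P^+,i)$ and $(P^-,i-1)$.

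To answer a query, let $c$ be the largest $i$th coordinate in $P^-$. If $t_i<c$, no point of $P^+$ qualifies, and we visit $(P^-,i)$. Otherwise all of $P^-$ satisfies constraint $i$, and we visit $(P^-,i-1)$ and $(P^+,i)$. At a leaf we report $P$, after testing its single point directly if $i>0$.

Suppose that $|P|\le2^a$. Both the number of cells reported below $(P,i)$ and the number containing a given entry obey

$$f(a,i)\le f(a-1,i)+f(a-1,i-1),\qquad f(0,i)=f(a,0)=1.$$

Pascal's rule gives $f(\ell,w)\le\Gamma$. The depth is at most $\ell$, so an entry lies in $O(\ell\Gamma)$ nodes and a query visits $O(\ell\Gamma)$ nodes. Each split takes linear time. □

We use the following theorem of Alweiss, Liu, and Sawhney (2021). Given $u_1,\dots,u_s\in\mathbb R^d$ of Euclidean norm at most one, their randomized algorithm runs in time linear in the size of the sparse input. With probability at least $1/2$, it finds signs $\sigma_i$ with $\|\sum_i\sigma_iu_i\|_\infty=O(\log(2sd))$.

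**Lemma 5.** *There is a number $\Delta=O(\ell\Gamma^{3/2})$, with $\Delta\ge1$, for which the following holds. Let a table have even length $s\le2^\ell$ and weights at most $\omega$. In $O(s\ell\Gamma)$ expected operations one can* halve *it, that is, delete half of its entries and double the weights of the others. Each entry survives with probability $1/2$, and the tail always changes by at most $\Delta\omega$ everywhere.*

*Proof.* Construct the cells and pair the entries arbitrarily. For a pair $(x,x')$, form a vector with one coordinate for each cell $C$ and one for $C$ equal to the whole list. This coordinate is

$$\frac{\mu(x)\mathbb 1[x\in C]-\mu(x')\mathbb 1[x'\in C]}{\omega\lceil\sqrt{2\Gamma+1}\rceil}.$$

At most $2\Gamma+1$ coordinates are nonzero, so the norm is at most one. The dimension is at most $s\Gamma+1\le4^\ell+1$. Run the cited algorithm, check its guarantee, and repeat until it holds.

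Give $x$ the sign found for its pair, and give $x'$ the opposite sign. The signed weight of every cell, and of the whole list, is then $O(\ell\sqrt\Gamma\,\omega)$ in absolute value. The set defining $H_\mu(t)$ is the whole list minus at most $\Gamma$ disjoint cells. Its signed weight is therefore $O(\ell\Gamma^{3/2}\omega)$ in absolute value.

Finally, flip one fair coin to decide which sign survives. The tail changes by plus or minus this signed weight. □

**Algorithm 1:** $\mathrm{VecTrim}(\mu,\eta)$

1. Compute the rarities and split $\mu$ into groups.
2. Set $m=\lceil128\,w\Delta/\eta\rceil$.
3. While some group has $s>m$ entries, halve its $2\lfloor s/4\rfloor$ lightest entries by Lemma 5.
4. Return the union of the groups.

**Theorem 6.** *Let $0<\eta\le1$ and $|\mu|\le2^\ell$. Then $\mathrm{VecTrim}$ always returns an $\eta$-approximation of $\mu$ with at most $m$ entries per group. Every entry keeps its weight in expectation, and no surviving weight decreases. The expected number of operations is $O(|\mu|\ell\Gamma)$.*

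*Proof.* Measure the weights of group $k$ in units of $w2^k$, so that its initial mass is at most one. Consider a round that starts with $s$ entries and mass at most two. Every selected entry has weight at most $4/s$, because at least $s/2$ entries are at least as heavy. The round therefore changes the tail by at most $4\Delta/s$. It leaves $s-\lfloor s/4\rfloor\le7s/8$ entries.

Every round has $s>m$, so the sum of $1/s$ over the rounds is at most $8/m$. By induction, the accumulated change is at most $32\Delta/m\le\eta/(4w)$, and the mass stays below two. In the original units the change is at most $\eta2^k/4$, and Lemma 3 applies.

Each round preserves weights in conditional expectation, and only doubles or deletes them. Computing the rarities takes $w$ sorts, and the costs of the rounds form a geometric series. □

### The Compensate Algorithm

The algorithm makes one accurate forward sweep and estimates the sum in (5) by many coarse backward sweeps. For additive error, single simulated scenarios could replace the backward sweeps. We use sweeps because they also represent rare scenarios, as relative error requires.

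**Algorithm 2:** $\mathrm{Compensate}(A_1,\dots,A_n,T,\varepsilon,\beta)$, where $0<\beta<1$

1. Let $\theta$ be the power of two in $(\varepsilon^{2/3}/2,\ \varepsilon^{2/3}]$. Set $\eta=\theta/(2n)$ and $K=\lceil2\varepsilon^{-2/3}\ln(2/\beta)\rceil$.
2. Run a forward sweep with $\mathrm{VecTrim}$ and tolerance $\eta$.
3. For each $\lambda_j$ and $\mu_j$, store the cells of Lemma 4 and their weights.
4. Repeat $K$ times, independently: run a backward sweep with $\mathrm{VecTrim}$ and tolerance $1/(2n)$, and compute
$$E=\sum_{j=1}^n\sum_y\tilde\nu_j(y)\big(H_{\lambda_j}(T\mathbf 1-y)-H_{\mu_j}(T\mathbf 1-y)\big).$$
5. Return $\hat p$, the sum of $\langle\mu_n,\nu_n\rangle$ and the average of the $K$ values of $E$.

Throughout, $\ell$ is the least integer $\ell\ge w$ with

$$N(B+2)\lceil128\,w\Delta/\eta\rceil\le2^\ell.\tag{7}$$

Here $\Delta$ itself depends on $\ell$. Taking $\alpha=1/4$ in (6) gives $\Gamma^{3/2}\le8^w2^{\ell/2}$, so such an integer exists, and

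$$\ell=O\big(w+\log(NB/\varepsilon)\big).\tag{8}$$

We check by induction along either sweep that all tables have length at most $2^\ell$. Their weights are at least $2^{-B}$, because trimming never decreases a surviving weight. Their masses are at most $(1+1/(2n))^n<2$. Hence there are at most $B+2$ groups. Applying the next matrix multiplies the length of a trimmed table by at most $N$, and (7) gives the claim.

**Theorem 7.** *The output of $\mathrm{Compensate}$ satisfies $\mathbb E\hat p=p$ and $\Pr(|\hat p-p|>\varepsilon p)\le\beta$. Moreover, $|\hat p-p|\le2\varepsilon^{2/3}p$ always holds.*

*Proof.* Condition on the forward sweep. By (1),

$$E=\sum_j\big(\langle\lambda_j,\tilde\nu_j\rangle-\langle\mu_j,\tilde\nu_j\rangle\big).$$

Trimming preserves weights in expectation, and $\nu\mapsto A_j\nu$ is linear in the weights. By backward induction, $\mathbb E\tilde\nu_j=\nu_j$ as measures. Identity (5) now gives $\mathbb EE=p-\langle\mu_n,\nu_n\rangle$, and so $\mathbb E\hat p=p$.

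By (2) and (3), and then by (4),

$$\langle\lambda_j,\tilde\nu_j\rangle\le(1+\eta)^{j-1}\langle\pi_j,\tilde\nu_j\rangle\le(1+\eta)^{j-1}\Big(1+\frac1{2n}\Big)^{n-j}p\le2p.$$

Since $\mu_j$ is an $\eta$-approximation of $\lambda_j$, the $j$th term of $E$ has absolute value at most $2\eta p$. Thus $|E|\le\theta p$ always.

The difference $\hat p-p$ is the average of $K$ independent copies of $E-\mathbb EE$. It is therefore at most $2\theta p$ in absolute value, which also settles the case $p=0$. For $p>0$, Hoeffding's inequality gives

$$\Pr(|\hat p-p|>\varepsilon p)\le2\exp\Big(-\frac{K\varepsilon^2}{2\theta^2}\Big)\le\beta.\qquad\square$$

For a one-sided estimate, return $\hat p/(1+\varepsilon)$ or $\hat p/(1-\varepsilon)$. With probability at least $1-\beta$, these lie below and above $p$, respectively.

**Theorem 8.** *The expected number of operations of $\mathrm{Compensate}$ is*

$$O\big(nNB\,w\ell^2\Gamma^{5/2}\,\varepsilon^{-2/3}\log(2/\beta)\big).$$

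*For each $\delta\in(0,1)$, there is a constant $C_\delta$ such that this is at most*

$$C_\delta^{\,w}\,n(NB)^{1+\delta}\,\varepsilon^{-2/3-\delta}\log(2/\beta).$$

*Proof.* Put $Q=nNBw\ell^2\Gamma^{5/2}$. The trimmed tables of the forward sweep have length $O(Bnw\Delta/\theta)$. The tables $\lambda_j$ thus have total length $O(NBnw\Delta/\theta)$. By Theorem 6 and Lemma 4, steps 2 and 3 cost $O(Q/\theta)$.

The same calculation with $\theta=1$ bounds a backward sweep by $O(Q)$. Evaluating $E$ takes two queries for each entry of each $\tilde\nu_j$, which is also $O(Q)$. The total is $O(Q/\theta+KQ)$.

For the second bound, (6) gives $\Gamma^{5/2}\le\alpha^{-5w/2}e^{5\alpha\ell/2}$. By (8), we may choose $\alpha$, depending only on $\delta$, so that $w\ell^2e^{5\alpha\ell/2}=O_\delta\big(2^w(NB/\varepsilon)^\delta\big)$. □

Coordinates are sums of input numbers. Weights are less than two and are integer multiples of the reciprocal of the product of the input denominators. For constant $\beta$, counting bit operations therefore adds only a factor polynomial in $|I|$ and $\log(1/\varepsilon)$.

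**Corollary 9.** *Fix $\delta>0$. Each of the following can be done with success probability at least $3/4$.*

*(a) The failure probability can be estimated to relative error $\varepsilon$ in expected time $|I|^{O_\delta(1)}\varepsilon^{-2/3-\delta}$ for task trees, for networks given with an ordering of frontier $O(\log|I|)$, and for sequences with $O(\log|I|)$ resources.*

*(b) For these trees and networks, the same bound holds with additive error $\varepsilon$ if some durations are uniform on rational intervals.*

*(c) Given integers $a_1,\dots,a_n,C$, the number of $x\in\{0,1\}^n$ with $\sum_ja_jx_j\le C$ can be estimated to relative error $\varepsilon$ in $n^3\varepsilon^{-2/3}\operatorname{polylog}(n/\varepsilon)$ expected operations.*

*Proof.* (a) By Lemma 1, $w=O(\log|I|)$, so the factor exponential in $w$ is polynomial. Apply Theorem 8 with a smaller $\delta$ to absorb the cost of arithmetic.

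(b) Let $b=\lceil\log_2(2n/\varepsilon)\rceil$. Replace a duration uniform on $[a,a+c]$ by a sequence of a constant task $a$ and $b$ tasks, the $i$th being uniform on $\{0,c2^{-i}\}$. This changes its distribution function by at most $2^{-b}$. Given the other durations, failure is a threshold event in this one. All the replacements together thus change $p$ by at most $\varepsilon/2$. Trees remain trees, and the frontier grows by at most one. Apply (a), absorbing powers of $b$ as before.

(c) Take $w=1$, let $A_j$ be uniform on $\{0,-a_j\}$, and set $T=-C-1$. The count is $2^np$. Here $N\le2n$, $B\le n$ and $\Gamma=\ell+1$. □

### A Deterministic Variant for Wide Plans

A general network can have a frontier of order $n$, which makes $\mathrm{VecTrim}$ exponential. We now give a deterministic trimming step that is subexponential in the width, at the cost of a much worse dependence on the error. Its recursive decomposition is adapted from the agnostic learner for disjunctions of Diakonikolas, Kane, and Ren (2025).

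**Lemma 10.** *Let $\mu$ be a rational table of mass at most one, and let $\gamma\in(0,1/2]$ be rational. There are integers*

$$D=\exp\big(O(w^{1/3}\log^2(w/\gamma))\big)\quad\text{and}\quad g=O(\log(D/\gamma)),$$

*depending only on $w$ and $\gamma$, with the following property. In time polynomial in $D$ and the input length, one can deterministically compute a table $\mu'$ on at most $D$ points of $\mu$ with $|H_{\mu'}-H_\mu|\le\gamma$ everywhere. Its weights are multiples of $2^{-g}$.*

*Proof.* Put $\kappa=\gamma/5$, $r=\lceil w^{1/3}\rceil+1$ and $M=\lceil2w/r\rceil$. Replace each coordinate by its rank, breaking ties arbitrarily. Every original set $\{x\le t\}$ is then an intersection of $w$ prefixes, one in each coordinate order.

*Marked prefixes.* For each coordinate and each integer $0\le a\le w/\kappa$, mark the shortest prefix of mass at least $a\kappa/w$, if it exists. Also mark the longest prefix of mass less than $(a+1)\kappa/w$. Every prefix lies between two marked ones whose masses differ by at most $\kappa/w$. Call an intersection of $w$ marked prefixes, one per coordinate, a *marked orthant*. Every set $\{x\le t\}$ lies between two marked orthants whose masses differ by at most $\kappa$.

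*A tree of sublists.* The root is the whole list, and a node $U$ is a leaf if $\mu(U)\le\kappa$. Otherwise, let $c_i$ be the largest rank such that $\mu\{x\in U:x_i\ge c_i\}\ge\mu(U)/r$. The children of $U$ are

$$U_i=\{x\in U:x_i<c_i\}\quad(1\le i\le w),\qquad U_0=\{x\in U:\ x_i>c_i\text{ for more than }M\text{ indices }i\}.$$

Write $U^\circ=U\setminus U_0$. By maximality, $\mu\{x\in U:x_i>c_i\}<\mu(U)/r$, so Markov's inequality gives $\mu(U_0)\le\mu(U)/2$. Every child thus has mass at most $(1-1/r)\mu(U)$. The depth is at most $\lceil r\ln(1/\kappa)\rceil$.

*A polynomial.* Let $d=\lceil2\sqrt M\ln(2/\kappa)\rceil$, and let $P_d$ be the Chebyshev polynomial of degree $d$. It satisfies $|P_d|\le1$ on $[-1,1]$, and

$$P_d(1+1/M)\ge\tfrac12\big(1+1/\sqrt M\big)^d\ge1/\kappa.$$

Hence $q(z)=P_d(1+(1-z)/M)/P_d(1+1/M)$ has $q(0)=1$ and $|q(z)|\le\kappa$ for $1\le z\le M$.

*The new weights.* Let $\mathcal F$ consist of the whole list, all leaves, and all sets $U^\circ\cap J$. Here $U$ is an internal node and $J$ is an intersection of at most $d$ complements of marked prefixes, possibly of none. The tree has $(w+1)^{O(r\log(1/\kappa))}$ nodes, and there are $(w/\kappa)^{O(d)}$ choices of $J$. So $|\mathcal F|\le D$ for some $D$ of the stated size.

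Consider the nonnegative weightings $\mu'$ of the entries with $\mu'(F)=\mu(F)$ for all $F\in\mathcal F$. They form a nonempty polytope. Compute a vertex by linear programming. It has at most $D$ nonzero weights.

*The error.* Fix a marked orthant $O=\{x\le t\}$, and let $z(x)$ be the number of indices with $x_i>t_i$. Walk down from the root, distinguishing two cases at each internal node $U$.

**Case 1: $t_i<c_i$ for some $i$.** Then $O\cap U=O\cap U_i$. Move to $U_i$.

**Case 2: $t_i\ge c_i$ for all $i$.** Then $z\le M$ on $U^\circ$, so $q(z)$ is within $\kappa$ of the indicator of $O$ there. The function $q(z)\mathbb 1_{U^\circ}$ is a linear combination of indicators of sets in $\mathcal F$. It therefore has the same integral under $\mu$ and $\mu'$. Since also $\mu'(U^\circ)=\mu(U^\circ)$,

$$|\mu'(O\cap U^\circ)-\mu(O\cap U^\circ)|\le2\kappa\,\mu(U^\circ).$$

Move to $U_0$.

The sets $U^\circ$ met in Case 2 and the final leaf are disjoint, and they cover $O$. The leaf has mass at most $\kappa$ under both weightings. Hence $|\mu'(O)-\mu(O)|\le3\kappa$.

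Because $\mu'\ge0$, enclosing an arbitrary set $\{x\le t\}$ between marked orthants bounds its error by $4\kappa$. The total masses agree, so the same bound holds for the tails. Finally, round the weights down to multiples of $2^{-g}$, where $g=\lceil\log_2(D/\kappa)\rceil$. This changes each tail by at most $\kappa$. □

**Theorem 11.** *Given a chain and $\varepsilon\in(0,1/2]$, one can deterministically compute a finitely supported random variable $Z'$ with*

$$(1-\varepsilon)\Pr(Z>T)\le\Pr(Z'>T)\le\Pr(Z>T)\quad\text{for all }T,$$

*in time $|I|^{O(1)}\exp\big(O(w^{1/3}\log^2(nw/\varepsilon))\big)$. In particular, $0\le F_{Z'}-F_Z\le\varepsilon$, where $F$ denotes the distribution function. For any precedence network with $n$ tasks, the time is $|I|^{O(1)}\exp\big(O(n^{1/3}\log^2(n/\varepsilon))\big)$.*

*Proof.* Run a forward sweep with $\eta=\varepsilon/(4n)$. To trim a table, divide the weights of group $k$ by $w2^k$, apply Lemma 10 with $\gamma=\eta/(4w)$, and scale back. By Lemma 3, the result is an $\eta$-approximation.

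For a nonempty group, $2^k$ is at least the smallest weight of the table. One trim therefore reduces the smallest weight by a factor of at most $2^g$. All weights stay at least $2^{-B-ng}$ and all masses stay below two, so there are at most $B+ng+2$ groups. The lengths of all tables and numbers are polynomial in $|I|$, $D$ and $g$, which gives the time bound.

By (3), $\langle\mu_n,\nu_n\rangle$ is within a factor $1\pm\varepsilon/2$ of $\Pr(Z>T)$ for every $T$. For each entry $x$ of $\mu_n$, give the value $\max_ix_i$ probability $\mu_n(x)/(1+\varepsilon/2)$. These probabilities sum to at most one. Put the remainder at a point below every value of $Z$. This defines $Z'$, and the inequalities follow because $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$.

For a network, Lemma 1(b) gives $w\le n+2$. □

## 4 Analytical Evaluation

The evaluation in this section is theoretical. We have not run experiments, and the polynomial factors in our bounds are large.

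### Alternative Approaches

Table 1 lists the dependence on $\varepsilon$ of methods that are polynomial in the input size.

| Method | Plans | Error | Randomized | Time |
|---|---|---|---|---|
| Sampling | networks | additive | yes | $\varepsilon^{-2}$ |
| Trimming (Cohen, Shimony, and Weiss 2015) | task trees | additive | no | $\varepsilon^{-2}$ |
| Dyer (2003) | knapsack | relative | yes | $\varepsilon^{-2}$ |
| Štefankovič, Vempala, and Vigoda (2012) | knapsack | relative | no | $\varepsilon^{-1}$ |
| Compensate | sequences with one resource, knapsack | relative | yes | $\varepsilon^{-2/3}$ |
| Compensate | task trees, logarithmic frontier | relative | yes | $\varepsilon^{-2/3-\delta}$ |

Table 1: Dependence of the running time on the error, ignoring logarithms. For plans, relative error refers to the probability of missing the deadline.

### Limits on Further Improvement

The first part of the next theorem shows that no choice of trimming operator can reach our bound by producing a single table for all deadlines. The other parts concern the exponent and the restriction on the width.

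We use the randomized Strong Exponential Time Hypothesis (SETH). It states that there is no $c<1$ such that, for every $k$, $k$-SAT on $v$ variables has a randomized algorithm with running time $O(2^{cv})$.

**Theorem 12.**

*(a) For every $m\ge1$, there is a sequence of $\lceil\log_2(2m)\rceil$ two-valued tasks whose makespan has Kolmogorov distance at least $1/(8m)$ from every variable with at most $m$ values.*

*(b) An algorithm for sequences with additive error $\varepsilon$ and time $|I|^{O(1)}\varepsilon^{-c}$ counts the solutions of an $n$-item knapsack constraint exactly in time $|I|^{O(1)}2^{cn}$, with the same success probability.*

*(c) Under randomized SETH, there is no $c<1$ for which sequences with $w$ resources can be evaluated to additive error $\varepsilon$ in randomized time $2^{o(w)}|I|^{O(1)}\varepsilon^{-c}$.*

*Proof.* (a) Let task $i$ be uniform on $\{0,2^{i-1}\}$. The makespan is uniform on at least $2m$ points, so at least half of its mass lies outside the support of the approximation. The complement of that support consists of at most $m+1\le2m$ open intervals. Across one of them, the true distribution function rises by at least $1/(4m)$ while the approximate one is constant.

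(b) Use the sequence with durations uniform on $\{0,a_j\}$, take $\varepsilon=2^{-n-2}$, and round to a multiple of $2^{-n}$.

(c) Fix $k$ and $\gamma>0$. The sparsification lemma (Impagliazzo, Paturi, and Zane 2001) writes a $k$-CNF as a disjunction of at most $2^{\gamma v}$ $k$-CNFs with $O_{k,\gamma}(v)$ clauses each, in time $2^{\gamma v}v^{O(1)}$.

For each of these formulas, create one task per variable, which chooses a uniform truth value. Create one resource per clause, which counts the falsified literals of that clause. Its budget is one less than the length of the clause. The plan succeeds with probability zero if the formula is unsatisfiable, and with probability at least $2^{-v}$ otherwise.

Taking $\varepsilon=2^{-v-2}$ and amplifying by repetition decides $k$-SAT in time $2^{(c+\gamma+o(1))v}$. With $\gamma=(1-c)/2$, this contradicts the hypothesis. □

By (b), an exponent below $1/2$ would improve the $2^{n/2}$ meet-in-the-middle bound (Horowitz and Sahni 1974) for exact counting. By (c), under SETH the exponential dependence on $w$ in Theorem 8 cannot be avoided for general chains.

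## 5 Discussion and Related Work

The closest work is that of Cohen, Shimony, and Weiss (2015) and Cohen, Grinshpoun, and Weiss (2018; 2022). It introduced trimming for task trees and made the individual trimming step optimal and fast. We keep the idea of bounding the support, apply it to joint distributions, and recover most of the lost accuracy afterwards.

For knapsack counting, Štefankovič, Vempala, and Vigoda (2012) obtain $O(n^3\varepsilon^{-1}\log(n/\varepsilon))$ deterministically. Recent work, including Chen et al. (2026) and Jin, Park, and Saha (2026), improves the dependence on $n$. Our bound is of interest when high accuracy is required. For precedence networks, Möhring (2001) surveys bounds on the makespan distribution. Ando (2017; 2026) gives algorithms for uniform durations under bounded pathwidth or treewidth. Theorem 11 needs no structural restriction, but its running time is not polynomial. For the related problem of two-terminal reliability, Feng, Fu, and Guo (2026) give a randomized scheme on all graphs with dependence $\varepsilon^{-2}$.

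Several of our ingredients are known. Sampling the remainder of an approximation is the method of control variates. Novak (1992) obtained the rate $m^{-3/2}$ for randomized integration of one monotone function with $m$ evaluations, and Gopalan et al. (2025) use debiasing to reduce communication in two-party estimation. Those results count function values or transmitted bits. Our task was to obtain the rate in running time, for a distribution that is given only implicitly by a long computation.

In $\mathrm{VecTrim}$, balancing the cells of a hierarchical decomposition follows Beck (1981), and repeated halving is standard (Chazelle and Matoušek 1996). Bounds such as (6) are familiar from range searching in logarithmic dimension (Chan 2017). Grouping by rarity is a form of the sensitivity method (Langberg and Schulman 2010). In Lemma 10, the combination of branching with Chebyshev approximation, and the resulting exponent $1/3$, come from learning theory (Klivans and Servedio 2004; Diakonikolas, Kane, and Ren 2025). The step from there to a short table is Carathéodory's argument.

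Three questions remain open here. The best exponent for task trees may be smaller than $2/3$. We do not know whether a deterministic algorithm can be sublinear in $1/\varepsilon$ for a single deadline. Finally, our time bound is polynomial in the sizes of the input tables, so it does not cover arbitrary continuous durations given only by their distribution functions.
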